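# THE EXACT LIMIT OF LABEL PLACEMENT IN GRAPH-BASED SEMI-SUPERVISED LEARNING OF LARGE DIMENSIONAL GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the best error of graph-based semi-supervised learning when the $m$ labeled points may be chosen among the $n$ data. The data follow a balanced mixture $\mathcal N(\pm\mu,C)$ in dimension $p\to\infty$, with $\|\mu\|$ and the spectrum of $C$ bounded above and below. The kernel is fixed, and is smooth and positive with negative slope at the typical distance. We assume $p=O(n)$, $(\log n)^3=o(p)$, $m=o(n)$ and $\frac mp\log\frac nm\to R<\infty$. Define $s$ and $\rho$ by
$$\tfrac12\log\det(I+sC^2)=m\log(n/m),\qquad \rho^2=\mu^TsC(I+sC^2)^{-1}\mu .$$
We prove that no choice of labeled points, label values, degree exponent, threshold and convex graph energy has an error asymptotically below the Gaussian tail $Q(\rho)$. For $R>0$, the class-normalized PageRank method attains $Q(\rho)$ on a set selected, by exhaustive search, from the unlabeled data alone. As $R$ grows, this error approaches the Bayes error at the rate $e^{-2R}$.

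***Index Terms***— semi-supervised learning, graphs, active learning, lower bounds, random matrix theory

## 1. INTRODUCTION

Semi-supervised learning is meant for problems in which labels are costly. It is thus natural to ask how few labels a given method needs, and how much can be saved by placing them well.

Graph-based methods connect $x_1,\dots,x_n\in\mathbb R^p$ with weights $W_{ij}=f(\|x_i-x_j\|^2/p)$ and extend the known labels by minimizing an energy. Mai and Couillet [1] analyzed the quadratic energy on Gaussian mixtures, with $n$, $p$ and the number of labels all of the same order. They found that the scores are almost flat, and that classification succeeds only near the PageRank normalization, after each score is divided by the number of labels in its class. They later showed that the resulting error does not depend on the amount of unlabeled data [2]. Their remedy [3] uses signed weights and a norm constraint, and comes close to the Bayes risk computed in [4]. In these works the labeled points are typical samples of their classes.

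Two other remedies keep the graph as it is. One changes the energy or the boundary conditions, as in $\ell_q$ regularization [5] and Poisson learning [6]. The other chooses the points to be labeled [7, 8]. We compute the limit of both together, for two balanced Gaussian classes with a common covariance and a fixed smooth kernel. Under the assumptions of Section 3.1, there are three conclusions.

(i) With $m\log(n/m)=o(p)$, every convex graph energy does no better than chance, even if the labeled set is chosen with knowledge of all the classes. In particular, the assumption of [1] that a positive fraction of the data is labeled cannot be dropped when $n\asymp p$.

(ii) With $m\log(n/m)\asymp p$, the optimal error has a closed form, and the algorithm of [1] attains it unchanged.

(iii) In that regime, the size of the unlabeled pool matters. Well-placed labels can also invert the covariance, which typical labels do not.

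The closest results on label selection are of a different kind. Ma et al. [9] give sharp rates for a teacher who selects a subset of fixed size for one-dimensional learners. Sorscher et al. [10] predict exponential error decay for perceptrons trained on pruned data. Low labeling rates on graphs are analyzed in fixed dimension in [11]. We know of no earlier formula for the optimal error with chosen labels on large dimensional graphs.

Our proofs borrow two ideas. The linearization of $W$ comes from [12, 1], and must here be made uniform over all labeled sets. The view of subset sums of Gaussian vectors as a source code comes from sparse regression codes [13], and for $C=I$ our formula reflects the Gaussian rate-distortion function. We replace the second moment method of [13] by an entropy bound in the spirit of soft covering [14].

## 2. OPTIMIZATION FRAMEWORK

Let $y_i\in\{\pm1\}$ be the class of $x_i$. Let $S$ be the labeled set, with $|S|=m$, and let $U$ be its complement. Put $D_i=\sum_jW_{ij}$, $d=(D_i)_{i\le n}$ and $D=\operatorname{diag}(d)$.

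We call $u\in\mathbb R^n$ *admissible for $S$* if, with $u_S$ held fixed, $u_U$ minimizes
$$\sum_{i<j}W_{ij}\,\varphi(u_i-u_j)+\sum_{i\in U}D_i\,\chi(u_i)\tag{1}$$
for some convex $\varphi,\chi:\mathbb R\to\mathbb R$, where $\varphi$ is even and $\varphi(z)>\varphi(0)$ for $z\ne0$. The values $u_S$ are arbitrary, and $\varphi,\chi$ may depend on the data. Given a threshold $t$, the point $x_i$ is assigned to class $+1$ if $u_i>t$, and to class $-1$ otherwise. We write $\mathrm{Err}(S,u,t)$ for the fraction of $U$ that is misclassified.

The algorithm of [1] computes class scores $F_+,F_-$. These equal the class indicators on $S$, and $D^\alpha F_\pm$ is harmonic on $U$. It then compares $F_+/m_+$ with $F_-/m_-$, where $m_\pm$ counts the labels in each class. This is the sign of
$$u=D^\alpha(F_+/m_+-F_-/m_-),\tag{2}$$
which is admissible for every $\alpha$, with $\varphi(z)=z^2$ and $\chi=0$. The *PageRank method* is (2) with $\alpha=-1$ and $t=0$.

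Framework (1) also contains the soft-constrained methods of [15, 16] (with $\chi$ quadratic), Poisson learning, the energies $\varphi(z)=|z|^q$ for all $q\ge1$, and hence minimum cuts.

## 3. MODEL AND THEORETICAL RESULTS

### 3.1. Model and assumptions

**Assumption 1** (Data). *The pairs $(x_i,y_i)$ are i.i.d., with $y_i$ uniform on $\{\pm1\}$ and $x_i=y_i\mu+C^{1/2}z_i$, where $z_i\sim\mathcal N(0,I_p)$ is independent of $y_i$. For a constant $K_0$, both $\|\mu\|$ and the eigenvalues of $C$ lie in $[1/K_0,K_0]$.*

**Assumption 2** (Growth rate). *As $p\to\infty$, we have $p=O(n)$, $(\log n)^3=o(p)$, $1\le m=o(n)$ and $\frac mp\log\frac nm\to R\in[0,\infty)$.*

**Assumption 3** (Kernel). *We have $\tau_p\triangleq\frac2p\operatorname{tr}C\to\tau$. The kernel $f:\mathbb R^+\to\mathbb R^+$ is fixed, of class $C^3$ near $\tau$, and satisfies $f(\tau)>0>f'(\tau)$.*

Assumption 2 implies $m=o(p)$. If $R>0$, it also implies $n/p\to\infty$. For instance, $n=p^A$ with $A>1$ gives $m\sim Rp/((A-1)\log p)$.

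Let $Q(x)=P(\mathcal N(0,1)>x)$, and define
$$\rho(s)^2=\mu^TsC(I+sC^2)^{-1}\mu .$$
From now on $s\geq0$ is the unique solution of
$$\tfrac12\log\det(I+sC^2)=m\log(n/m),\tag{3}$$
and $\rho=\rho(s)\ge0$. The Bayes error is $Q(\rho_\infty)$, with $\rho_\infty^2=\mu^TC^{-1}\mu$.

### 3.2. Principle and results

Let $V=1^Td$ and $B=W-dd^T/V$, so that $B1=0$. The first step is deterministic. It shows that the decision of any convex energy is a kernel vote, in which the unlabeled points carry little weight.

**Proposition 1.** *Suppose $W_{ij}\ge W_{\min}>0$ for $i\ne j$. Let $u$ be admissible for $S$, and set $U_+=\{i\in U:u_i>t\}$ and $U_-=U\setminus U_+$. If $|U_\pm|\ge\delta n>0$, there are $c\in\mathbb R$ and $w\in\mathbb R^n$, with $w_S\ne0$, such that*
$$\pm\Big(c+\frac{(Bw)_i}{D_i}\Big)\ge0\quad(i\in U_\pm),\qquad \|w_U\|_1\le\frac{2\|B_{US}w_S\|_1}{W_{\min}\,\delta n}.\tag{4}$$

After linearization, this vote uses the data only through their norms and one direction in the span of the labeled points. There are about $e^{m\log(n/m)}$ such spans. Equation (3) balances their number against the probability that a span contains a good direction.

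**Theorem 1** (Lower bound). *Let Assumptions 1–3 hold and let $\varepsilon>0$. With probability tending to one,*
$$\mathrm{Err}(S,u,t)\ge Q(\rho)-\varepsilon$$
*simultaneously for all $S$ of size $m$, all $u$ admissible for $S$, and all $t\in\mathbb R$.*

**Theorem 2** (Attainment). *Let Assumptions 1–3 hold with $R>0$. There is a set $\hat S$ of size $m$, determined by $x_1,\dots,x_n$, $m$ and $K_0$, such that the PageRank method with the labels of $\hat S$ has error $Q(\rho)+o_P(1)$.*

The set $\hat S$ is defined in Section 4.6 by exhaustive search. It uses neither the labels, nor $\mu$, $C$ or $f$.

**Corollary 1.** *Under Assumptions 1–3, $\inf_{S,u,t}\mathrm{Err}(S,u,t)=Q(\rho)+o_P(1)$. For $C=I$, this optimal error is*
$$Q\Big(\|\mu\|\sqrt{1-(m/n)^{2m/p}}\Big)+o_P(1).$$
*For general $C$ and large $p$, the ratio $\big(Q(\rho)-Q(\rho_\infty)\big)/e^{-2R}$ lies between two positive constants that depend only on $K_0$.*

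*Proof.* For $R>0$ the first claim combines the two theorems. For $R=0$ we have $\rho\to0$, and a constant decision attains $1/2$. If $C=I$, then $1+s=(n/m)^{2m/p}$. Finally,
$$\rho_\infty^2-\rho^2=\mu^TC^{-1}(I+sC^2)^{-1}\mu.$$
The eigenvalues of $I+sC^2$ are within a factor $K_0^4$ of their geometric mean, which is $e^{2R+o(1)}$. ∎

These results compare with the case of typical labels as follows.

(i) For balanced typical labels and $m\asymp p\asymp n$, the error found in [1, 2] is
$$Q\Big(\|\mu\|^2\big/\sqrt{\mu^TC\mu+\operatorname{tr}C^2/m}\Big).$$
It does not involve $n$, and it approaches its floor at the rate $p/m$. With chosen labels, an excess error $\epsilon$ over the Bayes error corresponds to $R=\frac12\log(1/\epsilon)+O(1)$.

(ii) That floor is $Q(\|\mu\|^2/\sqrt{\mu^TC\mu})$. By the Cauchy–Schwarz inequality, it exceeds the Bayes error unless $\mu$ is an eigenvector of $C$. If the gap stays bounded away from zero, Theorem 2 with a large fixed $R$ goes below the floor with only $o(p)$ labels.

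(iii) The obstruction in Theorem 1 belongs to the methods rather than to the data. When $n/p\to\infty$, the unlabeled points already determine the Bayes direction up to its sign; see (13) below.

## 4. PROOFS

Throughout, $K$ denotes constants that do not depend on $p$. We put $\ell=\log n$ and $\eta=\sqrt{\ell/p}$. The matrix $X$ has columns $x_i$, and $X_S$ keeps the columns in $S$. All $O_P$ and $o_P$ bounds are uniform in the indices, and in $S$ whenever $S$ is arbitrary. We use
$$\log\tbinom nm\le m\log(n/m)+m,$$
whose right side is both $(R+o(1))p$ and $o(n)$. The solution $s$ of (3) is bounded, and it is bounded away from zero if $R>0$. Standard concentration inequalities are taken from [17].

### 4.1. Proof of Proposition 1

Increase $t$ slightly, leaving $U_\pm$ unchanged, so that $t$ is not a value of $u$. By optimality in (1), there are subgradients $\psi_{ij}=-\psi_{ji}\in\partial\varphi(u_j-u_i)$ and $k_i\in\partial\chi(u_i)$ such that
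$$\sum_jW_{ij}\psi_{ij}=D_ik_i\qquad(i\in U).\tag{5}$$
Choose $w_j\in\partial\varphi(u_j-t)$ and $k\in\partial\chi(t)$. Then $w_j$ has the strict sign of $u_j-t$.

Subdifferentials are monotone. Hence for $i\in U_+$ we have $w_j\ge\psi_{ij}$ for all $j$, and $k_i\ge k$. For $i\in U_-$ both inequalities are reversed. By (5), $\pm((Ww)_i-D_ik)\ge0$ on $U_\pm$. This is the first part of (4), with $c=d^Tw/V-k$.

Now consider the flow across the cut,
$$\Phi=\sum_{i\in U_+,\,j\in U_-}W_{ij}\psi_{ji}.$$
For such pairs, monotonicity gives $\psi_{ji}\ge\max(w_i,|w_j|)$. Thus $\Phi\ge\frac12W_{\min}\delta n\|w_U\|_1>0$.

Sum (5) over $U_+$, and then over $U_-$. In each sum the internal terms cancel. With $c'=d_S^Tw_S/V-k$, we obtain for both signs
$$\Phi\le\pm\sum_{i\in U_\pm}\big[(W_{US}w_S)_i-D_ik\big]=\pm\sum_{i\in U_\pm}\big[D_ic'+(B_{US}w_S)_i\big].$$
Choosing the sign with $\pm c'\le0$ gives $\Phi\le\|B_{US}w_S\|_1$. This proves the second part of (4), and shows that $w_S\ne0$. ∎

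### 4.2. Linearization over all labeled sets

Define
$$r_i=\frac{\|x_i\|^2-\operatorname{tr}C}{\sqrt p},\qquad q_{ij}=\frac{x_i^Tx_j}{\sqrt p}\ \ (i\ne j),\qquad h_i=\frac1n\sum_{j\ne i}x_i^Tx_j .$$
With probability tending to one,
$$\|X\|\le K\sqrt n,\quad \|r\|^2\le Kn,\quad |r_i|,|q_{ij}|\le K\sqrt\ell,\quad \max_j\sum_{i\ne j}q_{ij}^4\le Kn .$$
For the last bound, condition on $x_j$ with $\|x_j\|^2\le Kp$. The $q_{ij}$ are then i.i.d. and sub-Gaussian, so a fourth moment bound on the centered sum gives failure probability $O(n^{-2})$ for each $j$.

The average of the $r_i$ is $\bar r=O_P(p^{-1/2})$. Conditioning on $x_i$ gives $Eh_i^4=O(p^2/n^2)$, so $\sum_ih_i^4=O_P(p^2/n)$. Therefore
$$\max_i|h_i|=O_P(p^{1/4}),\qquad\|h\|^2=O_P(p),\qquad\|h_S\|^2=O_P(p\sqrt{m/n})=o_P(p).$$

We also have, with probability tending to one,
$$K^{-1}\sqrt p\,\|w\|\le\|X_Sw\|\le K\sqrt p\,\|w\|\qquad\text{for all }S\text{ and }w\in\mathbb R^m.\tag{6}$$
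Indeed, the means contribute only $O(\sqrt m)\|w\|$, so it suffices to treat the Gaussian matrix $Z_S$. The upper bound follows from $P(\|Z_S\|>\sqrt p+\sqrt m+x)\le e^{-x^2/2}$ and a union bound. For a unit vector $w$, we have $P(\|Z_Sw\|\le c\sqrt p)\le(c\sqrt e)^p$. Take $c\sqrt e<e^{-R-1}$, and a union bound over $S$ and over a net of the sphere of small constant mesh. Such a net has $e^{O(m)}=e^{o(p)}$ points, and the lower bound follows.

Let $f_0,f_1,f_2$ be the values of $f,f',f''$ at $\tau_p$. Put $a=-2f_1>0$ and $\kappa=f_2-f_1^2/f_0$.

**Lemma 1.** *We have $D_i=nf_0(1+O_P(\eta))$ and $pB_{ii}=p(f(0)-f_0)+O_P(\sqrt{p\ell})$. For $i\ne j$, we have $W_{ij}=f_0+O_P(\eta)$ and*
$$pB_{ij}=a\,x_i^Tx_j+\kappa r_ir_j+2f_2q_{ij}(q_{ij}-r_i-r_j)-a(h_i+h_j)+O_P(1).\tag{7}$$
*Consequently $\max_j\sum_i|B_{ij}|=O_P(n\eta)$, and*
$$\big\|pB_{US}-aX_U^TX_S-\kappa r_Ur_S^T\big\|=o_P(\sqrt{np}),\qquad\|pB_{US}\|=O_P(\sqrt{np\ell}).\tag{8}$$

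*Proof.* For $i\neq j$, we have $\|x_i-x_j\|^2/p-\tau_p=(r_i+r_j-2q_{ij})/\sqrt p$. Put $\omega_i=pf_0/2+\sqrt pf_1r_i+f_2r_i^2/2$. Since $\ell^3=o(p)$, Taylor's formula gives
$$pW_{ij}=\omega_i+\omega_j+a\,x_i^Tx_j1_{i\ne j}+f_2r_ir_j+E_{ij},$$
where
$$E_{ij}=2f_2q_{ij}(q_{ij}-r_i-r_j)+o_P(1)\quad(i\ne j),\qquad E_{ii}=p(f(0)-f_0)+O_P(\sqrt{p\ell}).$$

Every row of $E$ has average $O_P(1)$. Indeed, the averages of $q_{ij}^2$ and $|q_{ij}r_j|$ are bounded, the average of $q_{ij}r_i$ is $r_ih_i/\sqrt p=o_P(1)$, and the diagonal contributes $O_P(p/n)$. It follows that
$$pD_i/n=pf_0+\sqrt pf_1r_i+O_P(\ell+p^{1/4}).$$

With $\Pi=I-11^T/n$, we have the identity
$$B=\Pi W\Pi-(\Pi d)(\Pi d)^T/V.$$
By the estimate of $D_i$, the entries of $p(\Pi d)(\Pi d)^T/V$ equal $f_1^2r_ir_j/f_0+o_P(1)$. In $p\Pi W\Pi$, the terms $\omega_i+\omega_j$ vanish. Centering the other terms adds $-a(h_i+h_j)+O_P(1)$. This proves the entrywise claims, and the bound on the column sums follows.

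For (8), we bound each remaining term of (7) on $U\times S$:

- The terms $q_{ij}^2$ and $O_P(1)$ have Frobenius norm $O_P(\sqrt{nm})$.
- The term $q_{ij}(r_i+r_j)$ has operator norm at most $K\sqrt\ell\,\|X\|\|X_S\|/\sqrt p=O_P(\sqrt{n\ell})$.
- The term $h_i+h_j$ has operator norm at most $\sqrt m\|h\|+\sqrt n\|h_S\|$.

Each of these is $o_P(\sqrt{np})$. The last claim follows from (6) and $\|r_S\|\le K\sqrt{m\ell}$. ∎

### 4.3. The best direction in a span

For $v\ne0$, let $\Gamma(v)=\mu^Tv/\sqrt{v^TCv}$. The linear rule with direction $v$ has error $Q(\Gamma(v))$. The function $\Gamma$ is bounded, homogeneous of degree zero and Lipschitz on the unit sphere. Hence
$$|\Gamma(v)-\Gamma(v')|\le K\|v-v'\|/\|v\|.\tag{9}$$
Put $b=C^{1/2}\mu$, so that $\Gamma(C^{1/2}g)=b^Tg/\|Cg\|$.

**Lemma 2.** $\ \max_S\sup_{w\ne0}|\Gamma(X_Sw)|\le\rho+o_P(1)$.

*Proof.* Fix a small $\varepsilon>0$, and set $s'=s+\varepsilon$ and $\rho'=\rho(s')+\varepsilon$. Differentiating in $s$ shows that $\rho'^2\le\rho^2+K\varepsilon$ and
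$$\tfrac12\log\det(I+s'C^2)\ge m\log(n/m)+\varepsilon p/K.$$
Let $M=s'(bb^T/\rho'^2-C^2)$. The matrix $I-M$ is positive definite, with
$$\det(I-M)=\det(I+s'C^2)\big(1-\rho(s')^2/\rho'^2\big).$$
For $g\sim\mathcal N(0,I)$, Markov's inequality therefore gives
$$P(|b^Tg|\ge\rho'\|Cg\|)\le Ee^{g^TMg/2}=\det(I-M)^{-1/2}\le K_\varepsilon\, e^{-m\log(n/m)-\varepsilon p/K}.$$

For fixed $S$ and a unit vector $w$, we have $X_Sw=C^{1/2}g+(y_S^Tw)\mu$ with $g=Z_Sw$ standard Gaussian. The last term has norm $o(\sqrt p)$. Take a union bound over $S$ and an $\varepsilon$-net of the sphere, and extend to all $w$ by (6) and (9). The maximum is then at most $\rho'+K\varepsilon+o(1)$ with probability tending to one. ∎

**Lemma 3.** *Uniformly over $S$, over $v$ in the range of $X_S$, and over $\beta,c,\gamma\in\mathbb R$, the fraction of $i\in U$ with*
$$y_i(x_i^Tv+\beta r_i+c)<\gamma$$
*differs by $o_P(1)$ from the probability of the same event for a fresh sample.*

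*Proof.* Fix $S$ and condition on $X_S$. The events are half-spaces in the $m+2$ features $(yX_S^Tx,\,yr,\,y)$, so their VC dimension is at most $k=m+3$. By the Vapnik–Chervonenkis inequality [18], a deviation larger than $\varepsilon$ has probability at most $8(en/k)^ke^{-(n-m)\varepsilon^2/32}$. The prefactor and the number of sets $S$ are both $e^{o(n)}$. ∎

### 4.4. Proof of Theorem 1

Fix small $\delta,\gamma>0$. If $|U_+|$ or $|U_-|$ is less than $\delta n$, the error is at least $\frac12-\delta-o_P(1)$. Otherwise, apply Proposition 1 and rescale $(c,w)$ so that $\|w_S\|=1$. All bounds below are uniform in $S$, $u$ and $t$.

By (8), $\|pB_{US}w_S\|_1=O_P(n\sqrt{p\ell})$. By (4) and the bound on the column sums of $B$,
$$\|pB_{UU}w_U\|_1=O_P(\eta)\,\|pB_{US}w_S\|_1=O_P(n\ell)=o_P(n\sqrt p).$$
Replacing $D_i$ by $nf_0$ causes an error of the same order. Thus (8) gives, for $i\in U$,
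$$\frac{npf_0}{a}\Big(c+\frac{(Bw)_i}{D_i}\Big)=x_i^Tv+\beta r_i+c_0+e_i .$$
Here $v=X_Sw_S$, $|\beta|\le K\sqrt{m\ell}$, $c_0$ does not depend on $i$, and $\|e\|_1=o_P(n\sqrt p)$. By (4), all but $o_P(n)$ of the points satisfying
$$y_i(x_i^Tv+\beta r_i+c_0)<-\gamma\sqrt p\tag{10}$$
are misclassified.

By Lemma 3, it remains to bound the probability of (10) for a fresh sample $x=y\mu+C^{1/2}z$. Let $\sigma^2=v^TCv$, which is of order $p$ by (6). Write $z=\zeta\,C^{1/2}v/\sigma+z_\perp$, with $z_\perp$ orthogonal to $C^{1/2}v$. Then $x^Tv=y\mu^Tv+\sigma\zeta$.

The variable $r^\circ=(z_\perp^TCz_\perp-\operatorname{tr}C)/\sqrt p$ is independent of $(y,\zeta)$, and $E|r-r^\circ|\le K/\sqrt p$. Hence $E|\beta(r-r^\circ)|=o(\sqrt p)$. We may replace $r$ by $r^\circ$ and $\gamma$ by $2\gamma$, at a cost of $o(1)$ in probability.

Put $\gamma'=2\gamma\sqrt p/\sigma\le K\gamma$ and $c_1=(\beta r^\circ+c_0)/\sigma$. Given $r^\circ$, the resulting probability is
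$$\tfrac12Q(\Gamma(v)+\gamma'+c_1)+\tfrac12Q(\Gamma(v)+\gamma'-c_1)\ge Q(|\Gamma(v)|+\gamma').$$
Here we used $Q(A+c_1)+Q(A-c_1)\ge2Q(A)$ for $A\ge0$. By Lemma 2, the error is at least $Q(\rho+K\gamma)-o_P(1)$. Taking $\delta$ and $\gamma$ small completes the proof. ∎

### 4.5. Existence of a good labeled set

From now on $R>0$. Define
$$v_S=\frac1{\sqrt m}\sum_{j\in S}y_jx_j,\qquad\Psi(S)=E[\Gamma(v_S)\mid X].$$
By (6) and (9), changing $k$ of the signs $y_j$ changes $\Gamma(v_S)$ by at most $K\sqrt{k/m}$.

**Lemma 4.** $\ E\max_S\Psi(S)\ge\rho-o(1)$.

*Proof. Step 1: a target law.* Let $\Sigma=(I+sC^2)^{-1}$ and $\bar g=\lambda\Sigma b$, where $\lambda>0$ is chosen so that $\|\bar g\|^2=p-\operatorname{tr}\Sigma$. Then $\lambda\asymp\sqrt p$. Let $\nu=\mathcal N(\bar g,\Sigma)$, and let $\Lambda$ be its density with respect to $\mathcal N(0,I)$.

Since $sC^2\Sigma=I-\Sigma$, a vector $g\sim\nu$ satisfies
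$$E\,b^Tg=\lambda b^T\Sigma b,\qquad E\|Cg\|^2=\bar g^T(C^2+I/s)\bar g=\lambda^2b^T\Sigma b/s.$$
The variances of $b^Tg$ and $\|Cg\|^2$ are $O(1)$ and $O(p)$, respectively. As $\rho^2=s\,b^T\Sigma b$, we obtain
$$\Gamma(C^{1/2}g)=\rho+o_P(1).\tag{11}$$

*Step 2: planting.* Let $N=\lfloor n/m\rfloor$, and let $P$ be the law of an array of $m$ blocks of $N$ independent standard Gaussian vectors. For a selection $\sigma\in\{1,\dots,N\}^m$ of one vector per block, let $g_\sigma$ be the sum of the selected vectors divided by $\sqrt m$. Define $P^*$ by
$$\frac{dP^*}{dP}=N^{-m}\sum_\sigma\Lambda(g_\sigma).$$
To sample from $P^*$, draw $\sigma^*$ uniformly and give the selected vectors the values
$$z_j^*=g/\sqrt m+\zeta_j-\bar\zeta\qquad(1\le j\le m).$$
Here $g\sim\nu$, the $\zeta_j$ are independent standard Gaussian vectors, and $\bar\zeta$ is their average. All other vectors remain standard.

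For $T\subset\{1,\dots,m\}$, let $\Lambda_T$ be the density of $(z_j^*)_{j\in T}$ with respect to the standard Gaussian law, evaluated at these vectors. Put $\Lambda_\emptyset=1$. Condition on $\sigma^*$ and the planted vectors. If $\sigma$ agrees with $\sigma^*$ exactly on $T$, then $\Lambda(g_\sigma)$ has conditional mean $\Lambda_T$. There are at most $N^{m-|T|}$ such selections. Jensen's inequality gives
$$\mathrm{KL}(P^*\|P)\le E\log\sum_TN^{-|T|}\Lambda_T\le m\log2+E\max_T\big(\log\Lambda_T-|T|\log N\big).\tag{12}$$

Let $\theta=|T|/m>0$. The normalized sum $|T|^{-1/2}\sum_{j\in T}z_j^*$ has law $\mathcal N(\sqrt\theta\,\bar g,\Sigma_\theta)$, where $\Sigma_\theta=\theta\Sigma+(1-\theta)I$. The deviations from the average over $T$ are independent of this sum and have the same law as under $P$. So $\Lambda_T$ is the likelihood ratio of this sum. Using $\|\bar g\|^2=p-\operatorname{tr}\Sigma$, the concavity of $\log\det$, and (3), we get
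$$E\log\Lambda_T=-\tfrac12\log\det\Sigma_\theta\le-\tfrac\theta2\log\det\Sigma=|T|\log(n/m)\le|T|\log N+m .$$

Up to an additive constant, $\log\Lambda_T=l^T\zeta-\frac12\zeta^TA\zeta$, where $\zeta$ is standard Gaussian, $\|l\|^2\le p$ and $0\preceq A=I-\Sigma_\theta\preceq I$. Computing the Gaussian integral and using $\log(1+x)\ge x-x^2/2$ for $x\geq0$ yields
$$\log E\,e^{x(\log\Lambda_T-E\log\Lambda_T)}\le x^2p\qquad(x\ge0).$$
The maximum of these $2^m$ centered variables therefore has mean $O(\sqrt{mp})$. By (12), $\mathrm{KL}(P^*\|P)=O(m+\sqrt{mp})=o(p)$.

Talagrand's inequality [19] states that the standard Gaussian law $P$ and any law $P^*$ admit a coupling with mean squared Euclidean distance at most $2\,\mathrm{KL}(P^*\|P)$. We thus obtain arrays $\tilde Z\sim P$ and $Z^*\sim P^*$ with $E\|\tilde Z-Z^*\|_F^2=o(p)$.

*Step 3: removing the labels.* Draw $\tilde y$ from the conditional law of $y$ given $X$, conditionally independently of $y$. The vectors $\tilde z_i=C^{-1/2}(\tilde y_ix_i-\mu)$ are i.i.d. standard Gaussian. Use $mN$ of them as the array $\tilde Z$. Given $\tilde Z$, draw $Z^*$ and its planted selection from the coupling, using fresh randomness. This selection is a set $S^*$, and it is conditionally independent of $y$ given $X$. We have
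$$\frac1{\sqrt m}\sum_{j\in S^*}\tilde y_jx_j=\sqrt m\,\mu+C^{1/2}g+o_P(\sqrt p).$$
By (9) and (11), the value of $\Gamma$ at this vector is $\rho+o_P(1)$.

It remains to compare $\tilde y$ with $y$ on $S^*$. Put $b'=C^{-1/2}\mu$. Given $X$, $\tilde y$ and $S^*$,
$$P(y_j\ne\tilde y_j)=\big(1+e^{2\tilde y_j\mu^TC^{-1}x_j}\big)^{-1}\le e^{-2b'^T\tilde z_j}.$$
Now $b'^Tg=\lambda\mu^T\Sigma\mu+O_P(1)\ge\sqrt p/K$ with probability tending to one. Moreover,
$$\sum_{j\in S^*}\big(b'^T\tilde z_j-b'^Tg/\sqrt m\big)^2=O_P(m)+o_P(p)=o_P(p).$$
So all but $o_P(m)$ indices of $S^*$ satisfy $b'^T\tilde z_j\ge\sqrt{p/m}/(2K)$, which tends to infinity. Hence $y$ and $\tilde y$ differ at $o_P(m)$ indices of $S^*$, and $\Gamma(v_{S^*})=\rho+o_P(1)$.

Since $\Gamma$ is bounded, $E\max_S\Psi(S)\ge E\Psi(S^*)=E\Gamma(v_{S^*})=\rho+o(1)$. ∎

### 4.6. Selection from unlabeled data

Among the parameters allowed by Assumption 1, let $(\hat\mu,\hat C)$ minimize
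$$\Big\|\frac{XX^T}n-C'-\mu'\mu'^T\Big\|+\sup_{\|\omega\|\le1/K_0}\Big|\frac1n\sum_i\cos(\omega^Tx_i)-\cos(\omega^T\mu')\,e^{-\omega^TC'\omega/2}\Big|$$
over $(\mu',C')$. At the true parameters this criterion is $O_P(\sqrt{p/n})$. For the first term this is sub-Gaussian covariance estimation. For the second it follows from symmetrization and contraction [17]. So the fitted and true models have second moment matrices, and characteristic functions on this ball, within $O_P(\sqrt{p/n})$ of each other.

The characteristic function equals $G(\omega^T\mu)\,e^{-\omega^T(C+\mu\mu^T)\omega/2}$, where $G(x)=e^{x^2/2}\cos x$. The function $G$ is even, and $G'(x)\le-x^3/4$ on $[0,1]$. Therefore $|(\omega^T\hat\mu)^4-(\omega^T\mu)^4|=O_P(\sqrt{p/n})$ uniformly on the ball. This gives $\|\hat\mu\hat\mu^T-\mu\mu^T\|=O_P((p/n)^{1/4})$, and hence
$$\min_\pm\|\hat\mu\pm\mu\|+\|\hat C-C\|=O_P\big((p/n)^{1/4}\big).\tag{13}$$

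Let $\hat\Psi$ be the function $\Psi$ computed with $(\hat\mu,\hat C)$ in place of $(\mu,C)$. Explicitly, $\hat\Psi(S)$ is the mean of $\hat\Gamma(\sum_{j\in S}\hat y_jx_j)$ over independent signs $\hat y_j$ with means $\tanh(\hat\mu^T\hat C^{-1}x_j)$. **Define $\hat S$ as the maximizer of $\hat\Psi$**, with ties broken in a fixed way. The function $\hat\Psi$ is unchanged if $\hat\mu$ is replaced by $-\hat\mu$, so we may assume that $\hat\mu$ is close to $\mu$.

By (6) and (13), the signs $\hat y_j$ and $y_j$, $j\in S$, can be coupled given $X$ so that the expected fraction of disagreements is at most
$$\frac1m\big\|X_S^T(\hat C^{-1}\hat\mu-C^{-1}\mu)\big\|_1=O_P\big(\sqrt{p/m}\,(p/n)^{1/4}\big)=o_P(1).$$
The last step uses $p/m\asymp\log(n/m)\to\infty$. Also $\sup|\hat\Gamma-\Gamma|=o_P(1)$. Thus $\max_S|\hat\Psi(S)-\Psi(S)|=o_P(1)$.

Lemma 4 now gives $E\Gamma(v_{\hat S})=E\Psi(\hat S)\ge\rho-o(1)$. Together with Lemma 2 and the boundedness of $\Gamma$, this yields
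$$\Gamma(v_{\hat S})=\rho+o_P(1).\tag{14}$$

The construction has a useful symmetry: $\hat S$ is unchanged when any $x_i$ is replaced by $-x_i$. It is therefore a function of the vectors $\xi_i=y_ix_i$, which are independent of $y$. *Given $(\xi_i)_{i\le n}$, the set $\hat S$ is fixed and its labels are independent uniform signs.*

### 4.7. Proof of Theorem 2

Write $S=\hat S$ and $v=v_{\hat S}$. Since $R>0$, we have $p/m=O(\ell)$, and hence $m^{-1/2}=O(\eta)$ and $\ell=o(m)$. By the symmetry above, $m_\pm=\frac m2(1+O_P(\eta))$.

Take $u$ from (2) with $\alpha=-1$, multiplied by $nf_0\sqrt m/2$. Then $(Wu)_i=D_iu_i$ on $U$, while
$$u_j=\frac{y_j}{\sqrt m}(1+O_P(\eta))\quad(j\in S),\qquad d_S^Tu_S=0 .$$
The last identity is exact. It is the joint effect of the two normalizations found in [1].

Put $c=d^Tu/V$ and $w=u-c1$. Then $d^Tw=0$, so $D_iw_i=(Bw)_i$ on $U$. Summing over $U$ and using $B1=0$, we get
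$$c\sum_{j\in S}D_j=d_U^Tw_U=-1_S^T(Bw)_S .$$
Consequently,
$$u_i=\frac{(Bw)_i}{D_i}-\frac{\sum_{j\in S}(Bw)_j}{\sum_{j\in S}D_j}\qquad(i\in U).\tag{15}$$

Lemma 1 gives $\|D^{-1}B\|=O_P(\eta)$. Solving $D_Uw_U=B_{UU}w_U+B_{US}w_S$ and using (8), we find
$$\|w_U\|=O_P\big(\sqrt{\ell/(np)}\big)\|w_S\|,\qquad|c|\le\frac{K\sqrt n\,\|w_U\|}m=O_P(\eta/m)\,\|w_S\|.$$
Since $w_S=u_S-c1_S$, it follows that
$$w_S=y_S/\sqrt m+w',\qquad\|w'\|_\infty=O_P(\eta/\sqrt m).$$

*The first term of (15).* The $r_j$ are functions of the $\xi_j$. A conditional variance bound therefore gives $r_S^Ty_S/\sqrt m=O_P(\sqrt\ell)$, and so $r_S^Tw_S=O_P(\ell)$. Also $\|X_Sw'\|=o_P(\sqrt p)$ and $\|pB_{UU}w_U\|=O_P(\ell\sqrt n)$. By (8),
$$\big\|p(Bw)_U-aX_U^Tv\big\|=o_P(\sqrt{np}).\tag{16}$$

*The second term of (15).* We show that
$$\frac pm\,1_S^T(Bw)_S=o_P(\sqrt p).\tag{17}$$
By (8), the contribution of $w_U$ is $O_P(\ell/\sqrt m)$. For the contribution of $w_S$, Lemma 1 gives
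$$pB_{SS}=aX_S^TX_S+a'I+H+N'.$$
Here $a'=p(f(0)-f_0)-a\operatorname{tr}C=O(p)$. The matrix $H$ has zero diagonal and entries $H_{jk}=\kappa r_jr_k+2f_2q_{jk}^2=O_P(\ell)$, which are functions of the $\xi_i$. The remainder satisfies
$$\|N'\|=O_P\big(\sqrt{p\ell}+\sqrt m\|h_S\|+m\big)=o_P(\sqrt{mp}),$$
so it contributes $o_P(\sqrt p)$ to (17).

The vector $w'$ contributes $O_P(p\eta/\sqrt m)$ through $aX_S^TX_S+a'I$, and $O_P(\ell\eta\sqrt m)$ through $H$. Both are $o_P(\sqrt p)$.

Finally, the vector $y_S/\sqrt m$ contributes
$$\frac am\sum_{j\in S}y_j\,\xi_j^Tv+\frac{a'}{m^{3/2}}\sum_{j\in S}y_j+\frac1{m^{3/2}}\sum_{j\in S}y_j(H1)_j .$$
All the coefficients are functions of the $\xi_i$, because $v=m^{-1/2}\sum_{j\in S}\xi_j$. By (6), the three sums have conditional standard deviations $O_P(p/m)$, $O(p/m)$ and $O_P(\ell)$. These are $o_P(\sqrt p)$, which proves (17).

*Conclusion.* Equations (15)–(17) give
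$$\frac{npf_0}a\,u_i=x_i^Tv+e_i\quad(i\in U),\qquad\|e\|=o_P(\sqrt{np}).$$
For any fixed $\gamma>0$, all but $o_P(n)$ of the misclassified points therefore satisfy $y_ix_i^Tv<\gamma\sqrt p$. By Lemma 3, (6) and (14), the error is at most $Q(\rho-K\gamma)+o_P(1)$. Letting $\gamma\to0$ gives the upper bound, and Theorem 1 gives the matching lower bound. ∎

## 5. CONCLUDING REMARKS

For two balanced Gaussian classes with a common covariance and a fixed smooth kernel, under the growth conditions of Section 3.1, the labeled set acts as a code of $m\log(n/m)$ nats for the classification direction. Equation (3) converts this budget into the smallest error of any energy of the form (1). Once the labels are well placed, no such energy improves on the normalized quadratic one of [1].

Several questions remain open. Our selection rule takes exponential time, and we do not know whether a polynomial-time rule attains $Q(\rho)$. The results do not cover unequal covariances, more than two classes, narrow or nearest neighbor kernels, or the signed weights of [3]. The exact optimum when $m$, $n$ and $p$ are all proportional is also not determined here.
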